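# Sharp Convergence Orders for a Plane p-Laplacian Obstacle Problem with Friction without Regularity Assumptions on the Solution

Claude

*Autonomous unpublished manuscript*

We study piecewise linear finite elements for the $p$-Laplacian, $p>2$, on a polygon, with a boundary obstacle in $H^2$, a bounded friction coefficient and square integrable loads. Assuming no regularity of the solution, we determine the supremum of the convergence orders in $W^{1,p}$ that hold for all such data. On shape-regular meshes it is an explicit function of $p$ and of the largest angle at which the boundary condition changes. It always exceeds the order $1/(2p)$ obtained by Ovcharova for solutions in $W^{2,p}$. On suitably graded meshes with $N$ triangles the error is $O(N^{-1/(2p-2)})$, and an example shows that no choice of triangulations improves this exponent.

## 1. Introduction

Error estimates of Céa-Falk type [10] yield a convergence order only when something is known about the solution, and this information is usually assumed. For the $p$-Laplace equation with $p>2$, the hypothesis $u\in W^{2,p}$ gives the order $1/(p-1)$ in $W^{1,p}$ [12], and even $2/p$ [6]. Finer estimates use the quasi-norm of Barrett and Liu [4]. The optimal estimates of Drouet and Hild [8] for Signorini contact also start from Sobolev regularity. For estimates of Céa type in nonlinear friction problems we refer to [11].

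Ovcharova [16] extended the Céa-Falk lemma to strongly monotone variational inequalities of the second kind. She applied it to the $p$-Laplacian on a polygon with Dirichlet, Neumann and frictional contact conditions, imposing the obstacle at the nodes and treating the friction by the trapezoidal rule. Her result is
$$\|u-u_h\|_{1,p}\le Ch^{\frac1{2p}}\qquad\text{if } u\in W^{2,p}(\Omega).$$
The data of that problem do not guarantee this regularity.

Here we show that the regularity hypothesis can be deleted, and we determine how far the exponent can then be raised. For square integrable loads, a bounded friction coefficient and an obstacle in $H^2$, the largest order that holds on all polygons and all shape-regular meshes is
$$s_*(p)=\frac{p-2}{p(p-1)}+\frac{3\sqrt{9p^2-32p+32}-9p+16}{16(p-1)}$$
(Corollary 4.2). We have $s_*(p)>1/(2p)$ for every $p>2$, while $p\,s_*(p)\to1/2$ as $p\to2$. So in this class of data, $1/(2p)$ is the best order of the form $c/p$.

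Theorem 4.1 gives the threshold for each individual polygon. It equals $1/p$ unless the boundary condition changes at a re-entrant corner. Theorem 4.3 shows that graded meshes with $N$ triangles, chosen independently of the data, give the error $O(N^{-1/(2p-2)})$ on every polygon. For one fixed bounded load, no triangulations do better by more than a logarithmic factor, even adaptive or anisotropic ones.

The closest earlier results concern regularity. Savaré [17] and Ebmeyer [9] obtain differentiability of every order below $1+1/p$ for equations, under conditions that exclude re-entrant Dirichlet-Neumann junctions. Knees and Schröder [14] prove $B^{3/2}_{2,\infty}$ regularity for contact and Tresca friction in linear elasticity, with applications to finite elements. Apel and Nicaise [1] describe the corner singularities of the Signorini problem for the Laplacian. The exponent $1/(p-1)$ behind Theorem 4.3 is that of Simon's regularity theory [18]. To our knowledge, sharp orders under assumptions on the data alone were not known for the problem of [16].

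Our main step is a weighted estimate of $|\nabla u|^p$ near the boundary, which needs no information on the contact or stick sets. Its proof combines several known devices: local translations as in [17], an argument of Lewy-Stampacchia type (see [3] for its use in linear contact problems), homogeneous $p$-harmonic functions [2] as barriers [19], and the logarithmic estimate for supersolutions [15]. Grading towards the whole boundary is familiar from linear problems [13].

## 2. The weighted error estimate

Let $p>2$, $p'=p/(p-1)$, $\rho\ge0$ and $a(\xi)=|\xi|^{p-2}\xi$. Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain with boundary $\Gamma=\overline\Gamma_u\cup\overline\Gamma_c\cup\overline\Gamma_F$. The three parts are relatively open, nonempty and disjoint, and have finitely many components. Let $\mathcal P$ consist of the vertices of $\Omega$ and the endpoints of these components. A *junction* is a point where two different parts meet.

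We call the data *admissible* if
$$f_0\in L^2(\Omega),\quad f_1\in L^2(\Gamma_F),\quad 0\le g\in L^\infty(\Gamma_c),\quad \chi\in H^2(\Omega),\quad \chi\le0\text{ on }\Gamma_c .$$
This is assumed throughout. By the trace theorem, the tangential derivative $\chi'$ belongs to $L^p(\Gamma)$. Put
$$V=\{v\in W^{1,p}(\Omega):v=0\text{ on }\Gamma_u\},\qquad K=\{v\in V:v\ge\chi\text{ on }\Gamma_c\},$$
$$\langle Au,v\rangle=\int_\Omega\big(a(\nabla u)\cdot\nabla v+\rho|u|^{p-2}uv\big),\quad
\langle f,v\rangle=\int_\Omega f_0v+\int_{\Gamma_F}f_1v,\quad j(v)=\int_{\Gamma_c}g|v| .$$
The solution $u\in K$ is defined by
$$\langle Au-f,v-u\rangle+j(v)-j(u)\ge0\qquad\forall v\in K.\tag{1}$$

All triangulations $\mathscr T_h$ are conforming and have $\mathcal P$ among their nodes. We write $h_T=\operatorname{diam}T$ and $h=\max h_T$. A family is *shape-regular* if its angles are bounded from below, and *quasi-uniform* if in addition $h_T\ge ch$.

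Let $V_h\subset V$ be the space of continuous piecewise linear functions and $\pi_h$ the nodal interpolation. Let $K_h$ consist of those $v_h\in V_h$ with $v_h\ge\chi$ at the nodes on $\overline\Gamma_c$. On each boundary edge let $q_hv_h$ be the value of $v_h$ at the nearer endpoint. As in [16], set
$$j_h(v_h)=\int_{\Gamma_c}g|q_hv_h| .$$
This is the trapezoidal rule when $g$ is constant on each edge. The discrete solution $u_h\in K_h$ is defined by
$$\langle Au_h-f,v_h-u_h\rangle+j_h(v_h)-j_h(u_h)\ge0\qquad\forall v_h\in K_h.\tag{2}$$
Both solutions exist and are unique, being minimizers of strictly convex coercive functionals.

Constants $c,C>0$ may depend on $p$, $\rho$, the geometry, the data, the chosen exponents and the constants of the mesh family, but not on the individual mesh. The symbol $\simeq$ denotes two-sided bounds with such constants.

We need three standard tools. First, put $\Lambda(\xi,\xi_1)=(a(\xi)-a(\xi_1))\cdot(\xi-\xi_1)$. For vectors and for scalars (see [4, 15]),
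$$|a(\xi)-a(\xi_1)|\simeq(|\xi|+|\xi-\xi_1|)^{p-2}|\xi-\xi_1|,\qquad
\Lambda(\xi,\xi_1)\simeq|a(\xi)-a(\xi_1)|\,|\xi-\xi_1|.\tag{3}$$
Hence $c|\xi-\xi_1|^p\le\Lambda(\xi,\xi_1)\le C|a(\xi)-a(\xi_1)|^{p'}$. Distinguishing whether or not $|\xi-\xi_2|$ is below a small multiple of $|\xi-\xi_1|$, we also get
$$|a(\xi)-a(\xi_1)|\,|\xi-\xi_2|\le\tfrac12\Lambda(\xi,\xi_1)+C\Lambda(\xi,\xi_2).\tag{4}$$

Second, if $G$ is a disc, a sector of fixed opening or a shape-regular triangle, Morrey's inequality gives
$$\operatorname{osc}_Gv\le C(\operatorname{diam}G)^{1-2/p}\|\nabla v\|_{L^p(G)}.\tag{5}$$
In particular $u$ is continuous on $\overline\Omega$, and $\|\nabla\pi_hv\|_{L^p(T)}\le C\|\nabla v\|_{L^p(T)}$.

Third, $\sigma=a(\nabla u)$ satisfies
$$-\operatorname{div}\sigma=F:=f_0-\rho|u|^{p-2}u\in L^2(\Omega).$$
By the theorem of Cianchi and Maz'ya [7, Theorem 2.1], this implies $\sigma\in H^1_{\rm loc}(\Omega)$. After scaling, their estimate reads
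$$\|\nabla\sigma\|_{L^2(B)}\le C\big(\|F\|_{L^2(2B)}+t^{-2}\|\sigma\|_{L^1(2B)}\big)\tag{6}$$
for every disc $B$ of radius $t$ with $\overline{2B}\subset\Omega$.

Now let $d(x)=\operatorname{dist}(x,\Gamma)$ and $r(x)=\operatorname{dist}(x,\mathcal P)\ge d(x)$. For $0<\nu\le\beta<1$ define the weight
$$W=(d/r)^\beta r^\nu .$$
Let $d_T,r_T,W_T$ be the values of $d,r,W$ at the barycentre $x_T$ of $T$, and put
$$\varepsilon_h=\max_{T\in\mathscr T_h}(h_T/d_T)^{p'}W_T .$$

We also fix a Whitney covering by discs $B_i$ with centres $x_i$ and radii $d_i/4$, where $d_i=d(x_i)$. Thus the discs $\frac12B_i$ cover $\Omega$, and the discs $2B_i$ have bounded overlap. On $2B_i$ we have $d\simeq d_i$ and $W\simeq W_i:=W(x_i)$.

**Theorem 2.1.** *Suppose that*
$$\int_\Omega W^{-1}|\nabla u|^p\,dx<\infty.\tag{7}$$
*Then $\|u-u_h\|_{1,p}^p\le C\varepsilon_h$ on every shape-regular family of triangulations.*

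**Proof.** *Step 1: triangles near the boundary.* Shape regularity gives $h_T\le Cd_T$. Hence $\varepsilon_h\le C$, and $d\le Cd_T$ on $T$.

We also have $W\le CW_T$ on $T$. Indeed, if $r_T\ge2h_T$, then $r\simeq r_T$ on $T$. Otherwise $d_T\simeq r_T\simeq h_T$, and $W\le r^\nu\le CW_T$.

Since $W\ge cd^\beta\ge cd$, the function $W^{-1}$ is integrable and $h^{p'}\le C\varepsilon_h$.

Let $L$ be the union of the triangles with $d_T<20h_T$. It contains every triangle that meets $\Gamma$. For $T\subset L$ we have $W_T\le C\varepsilon_h$. Therefore, using (7),
$$h_T\le C\varepsilon_h\quad(T\subset L),\qquad\int_L\big(|\nabla u|^p+|\nabla\pi_hu|^p\big)\le C\varepsilon_h.\tag{8}$$

*Step 2: interpolation.* We claim that
$$\int_\Omega|\sigma-a(\nabla\pi_hu)|^{p'}\le C\varepsilon_h.\tag{9}$$
The contribution of $L$ is covered by (8). For any other triangle $T$, choose $\xi$ such that $a(\xi)$ is the mean of $\sigma$ on $T$. Put $X=|\nabla u-\xi|$, and let $[\,\cdot\,]$ denote the $L^p(T)$ norm for the normalized measure. Then $|\nabla\pi_hu-\xi|\le C[X]$. By (3), Jensen's inequality and the Sobolev-Poincaré inequality,
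$$|a(\nabla\pi_hu)-a(\xi)|\le C\big(|\xi|^{p-2}[X]+[X^{p-1}]\big)\le C[\sigma-a(\xi)]\le C\|\nabla\sigma\|_{L^2(T)} .$$
Consequently
$$\int_T|\sigma-a(\nabla\pi_hu)|^{p'}\le Ch_T^{p'}|T|^{1-p'/2}\|\nabla\sigma\|_{L^2(T)}^{p'}.\tag{10}$$

If $x_T\in\frac12B_i$, then $T\subset B_i$ and $h_T^{p'}\le C\varepsilon_hd_i^{p'}/W_i$. By Hölder's inequality and (6), the sum of (10) over these triangles is at most
$$C\varepsilon_hW_i^{-1}d_i^2\|\nabla\sigma\|_{L^2(B_i)}^{p'}\le C\varepsilon_h\int_{2B_i}W^{-1}\big(1+|\nabla u|^p\big).$$
Summation over $i$ proves (9).

Moreover $\int_\Omega\Lambda(u,\pi_hu)\le C\|u-\pi_hu\|_{L^2}^2\le Ch^2\le C\varepsilon_h$. Thus (4) and (9) give
$$\langle Au-Au_h,u-\pi_hu\rangle\le\tfrac12\langle Au-Au_h,u-u_h\rangle+C\varepsilon_h.\tag{11}$$

*Step 3: consistency.* Let $e\subset\overline\Gamma_c$ be an edge and $y_e$ the opposite vertex of its triangle. On this triangle define
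$$b_e\big((1-t)y_e+tx\big)=t(\chi-\pi_h\chi)(x),\qquad x\in e,\quad 0\le t\le1 .$$
This function vanishes on the other two edges, and we extend it by zero. It satisfies $\|\nabla b_e\|_{L^p}^p\le C|e|\,\|\chi'\|_{L^p(e)}^p$. So $b=\sum_eb_e\in V$ satisfies $\|\nabla b\|_{L^p}^p\le C\varepsilon_h$. Also $u_h+b\in K$, because $u_h\ge\pi_h\chi$ on $\Gamma_c$.

Following [10, 16], we add (1) with $v=u_h+b$ and (2) with $v_h=\pi_hu$. Writing $z=b+\pi_hu-u$ and using (11), we obtain
$$\tfrac12\langle Au-Au_h,u-u_h\rangle\le C\varepsilon_h+\langle Au-f,z\rangle+j(u_h+b)-j_h(u_h)+j_h(\pi_hu)-j(u).\tag{12}$$

If $w\in V$ vanishes at all nodes and $w_h\in V_h$, then (5) and (8) imply
$$\|w\|_{L^p(\Gamma)}\le C\varepsilon_h^{1/p'}\|\nabla w\|_{L^p(L)},\qquad
\|w_h-q_hw_h\|_{L^p(\Gamma)}\le C\varepsilon_h^{1/p'}\|\nabla w_h\|_{L^p(L)} .$$
We apply this to $w=b$, $w=\pi_hu-u$, $w_h=\pi_hu$ and $w_h=u_h$. It follows that $\|z\|_{L^p(\Gamma)}\le C\varepsilon_h$, and that the friction terms in (12) sum to at most
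$$C\varepsilon_h+C\varepsilon_h^{1/p'}\|\nabla(u-u_h)\|_{L^p}.$$

Let $\zeta$ be the piecewise linear function equal to $1$ at the boundary nodes and to $0$ at the others. Since $z$ vanishes at the nodes, (5) and (8) give $\|\nabla(\zeta z)\|_{L^p}\le C\varepsilon_h^{1/p}$ and $\|\zeta z\|_{L^p}\le C\varepsilon_h$. The functional $Au-f$ vanishes on $W_0^{1,p}(\Omega)$, so
$$\langle Au-f,z\rangle=\int_L\big(\sigma\cdot\nabla(\zeta z)-F\zeta z\big)-\int_{\Gamma_F}f_1z\le C\varepsilon_h .$$
Altogether,
$$\|\nabla(u-u_h)\|_{L^p}^p\le C\varepsilon_h+C\varepsilon_h^{1/p'}\|\nabla(u-u_h)\|_{L^p}.$$
The inequalities of Young and Poincaré finish the proof. □

## 3. The energy of the solution near the boundary

We now derive (7) from the data, beginning with the straight parts of $\Gamma$. In coordinates $(x,y)$ centred at a boundary point, put $I_t=(-t,t)$ and $Q_t=I_t\times(0,t)$. We identify $I_t$ with the base of $Q_t$.

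**Lemma 3.1.** *If $Q_{4\ell}\subset\Omega$ and $I_{4\ell}\subset\Gamma\setminus\mathcal P$, then*
$$\int_{I_\ell\times(0,t)}|\nabla u|^p\le C\,\frac t\ell\Big(\int_{Q_{4\ell}}|\nabla u|^p+\ell\Big),\qquad0<t\le\ell,$$
*with $C$ independent of $t$ and of the rectangle.*

**Proof.** Replace $u,\chi,F,g,f_1$ by $u(\ell\,\cdot)/\ell$, $\chi(\ell\,\cdot)/\ell$, $\ell F(\ell\,\cdot)$, $g(\ell\,\cdot)$, $f_1(\ell\,\cdot)$. It then suffices to take $\ell=1$ and to bound the left side by $CtM$ for small $t$. Here $C$ must depend only on $p$, and
$$M=\int_{Q_4}\big(|\nabla u|^p+|F|^{p'}\big)+\int_{I_4}\big(g^{p'}+|f_1|^{p'}+|\chi'|^p\big),$$
with $g$ and $f_1$ extended by zero.

By a test function we mean a $\phi\in W^{1,p}(Q_3)$ that vanishes near $\partial Q_3\setminus I_3$. If $-\operatorname{div}a(\nabla w)=F$, then
$$R_w(\phi)=\int\big(a(\nabla w)\cdot\nabla\phi-F\phi\big)$$
depends only on the trace of $\phi$. The key estimate is
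$$|R_w(\phi)|\le CM^{1/p'}\|\phi\|_{L^p(I_3)}\quad\text{for all test functions }\phi.\tag{13}$$

*Step 1: Dirichlet conditions.* Let $z$ solve $-\operatorname{div}a(\nabla z)=F$ in $Q_4$, with $\|\nabla z\|_{L^p}^p\le CM$. Suppose that $z=\psi$ on $I_4$, where $\psi=0$ or $\psi=\chi(\cdot,0)$. Extend $z$ by $\psi(x)$ for $y<0$.

Take a cut-off $0\le\eta\le1$ supported in $(-4,4)^2$ and equal to $1$ on $[-3,3]^2$. Put $z_t(x,y)=z(x,y-t\eta(x,y))$. Then $z_t=z$ on $\partial Q_4$, and a change of variables gives
$$\int_{Q_4}|\nabla z_t|^p\le\int_{Q_4}|\nabla z|^p+CtM,\qquad\|z_t-z\|_{L^p}\le CtM^{1/p}.$$
By uniform convexity and the equation,
$$c\|\nabla(z_t-z)\|_{L^p}^p\le\frac1p\int_{Q_4}\big(|\nabla z_t|^p-|\nabla z|^p\big)-\int_{Q_4}F(z_t-z)\le CtM .$$
As $z_t=\psi$ on $I_3\times(0,t)$, we conclude that
$$\int_{I_3\times(0,t)}|\nabla z|^p\le CtM .$$
With $z=u$, this proves the lemma on $\Gamma_u$.

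Further, $R_z(\phi)=R_z((1-y/t)_+\phi)$, and hence
$$|R_z(\phi)|\le\limsup_{t\to0}\frac1t\int_{I_3\times(0,t)}|\nabla z|^{p-1}|\phi| .$$
By Hölder's inequality and the continuity of $\phi$, (13) holds for $w=z$.

*Step 2: the flux of $u$.* On $\Gamma_F$, (13) is immediate for $w=u$. We prove it on $\Gamma_c$.

Let $z$ solve the equation of Step 1 with boundary values $\min\{u(x,y),\chi(x,0)\}$ on $\partial Q_4$. Then $z=\chi$ on $I_4$ and $\|\nabla z\|_{L^p}^p\le CM$. By the comparison principle, $z\le u$.

Let $\phi\ge0$ be a test function and $\zeta_\epsilon=\min\{1,(u-z)/\epsilon\}$. Both $u+\phi$ and, for small $s>0$, $u-s\phi\zeta_\epsilon$ satisfy the constraint. So (1) yields
$$R_u(\phi)\ge-\int_{I_3}g\phi,\qquad R_u(\phi\zeta_\epsilon)\le\int_{I_3}g\phi .$$
By the monotonicity of $a$,
$$R_u(\phi(1-\zeta_\epsilon))\le R_z(\phi(1-\zeta_\epsilon))+\int(1-\zeta_\epsilon)\big(a(\nabla u)-a(\nabla z)\big)\cdot\nabla\phi .$$
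The last integral tends to zero with $\epsilon$, because $\nabla u=\nabla z$ almost everywhere on $\{u=z\}$. Together with Step 1, this gives (13) for $w=u$ and $\phi\ge0$. Splitting $\phi=\phi_+-\phi_-$ gives it in general.

*Step 3: conclusion on $\Gamma_c$ and $\Gamma_F$.* Now let $\eta$ be supported in $(-2,2)^2$ and equal to $1$ on $[-1,1]^2$. Put $u_t(x,y)=u(x,y+t\eta(x,y))$.

The image of $Q_4$ under this shift omits the layer $\{0<y<t\eta(x,0)\}$. Let $X$ be the integral of $|\nabla u|^p$ over that layer. Then
$$\int_{Q_4}\big(|\nabla u_t|^p-|\nabla u|^p\big)\le CtM-X,$$
$$\|u_t-u\|_{L^p(Q_4)}\le CtM^{1/p},\qquad\|u_t-u\|_{L^p(I_3)}\le t^{1/p'}X^{1/p}.$$
By convexity, the first integral is at least $pR_u(u_t-u)+p\int F(u_t-u)$. Thus (13) gives $X\le CtM+C(tM)^{1/p'}X^{1/p}$, whence $X\le CtM$. The layer contains $I_1\times(0,t)$, so the proof is complete. □

We turn to the points of $\mathcal P$. For $\alpha\ge\pi$ define $\kappa\in(0,1/p]$, $\lambda$ and $\mu(\alpha)$ by
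$$\alpha=\frac\pi2\Big(1+\frac{1-\kappa}{\sqrt{\kappa(\kappa+p-2)}}\Big),\qquad
\lambda=\frac{\kappa+p-2}{p-1},\qquad
\mu(\alpha)=p\lambda-p+2=\frac{p-2+p\kappa}{p-1}.\tag{14}$$
The expression for $\alpha$ decreases strictly from $\infty$ to $\pi$ on $(0,1/p]$. Hence $\mu$ is well defined, positive, continuous and strictly decreasing, and $\mu(\pi)=1$.

The following functions are classical [2, 19]. We include the computation because the polar angle $\vartheta$ must range over an interval longer than $2\pi$. They will be used only on sectors of opening less than $2\pi$.

**Lemma 3.2.** *For $\alpha\ge\pi$ there is a smooth even function $\Theta$, positive on $(-\alpha,\alpha)$, with $\Theta(\alpha)=0>\Theta'(\alpha)$, such that $\Phi_\alpha=r^\lambda\Theta(\vartheta)$ is $p$-harmonic and $|\nabla\Phi_\alpha|\simeq r^{\lambda-1}$ for $|\vartheta|\le\alpha$.*

**Proof.** Write $\lambda\Theta=G\cos\gamma$ and $\Theta'=-G\sin\gamma$. Since $(p-1)(\lambda-1)=\kappa-1$, the required equations are
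$$(G\cos\gamma)'=-\lambda G\sin\gamma,\qquad(G^{p-1}\sin\gamma)'=\kappa G^{p-1}\cos\gamma .$$
They are satisfied by the solution of
$$\gamma'=\frac{\kappa+(p-2)\sin^2\gamma}{1+(p-2)\sin^2\gamma},\qquad
\frac{G'}G=\frac{(\kappa-\lambda)\sin\gamma\cos\gamma}{1+(p-2)\sin^2\gamma},\qquad\gamma(0)=0,\quad G(0)=1 .$$
Here $G$ is even and positive, and $\gamma$ is odd and increasing. It reaches $\pi/2$ at
$$\vartheta=\int_0^{\pi/2}\frac{1+(p-2)\sin^2\gamma}{\kappa+(p-2)\sin^2\gamma}\,d\gamma,$$
which equals $\alpha$ by (14). □

The flux of $\Phi_\alpha$ vanishes on $\vartheta=0$, and its flux through an arc of radius $t$ is $O(t^\kappa)$. So neither this side nor the vertex contributes to Green's formula.

Let $\Sigma_t$ be a sector of radius $t$ and opening $\omega_0<2\pi$. Give each of its two sides one of the labels (D), (S), (N). Let $\mathcal C$ be the cone of functions in $W^{1,p}(\Sigma_1)$ that vanish on the (D) sides and are nonnegative on the (S) sides.

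We call $w\in\mathcal C$ a *model solution* if it minimizes $\int_{\Sigma_1}|\nabla v|^p$ among all $v\in\mathcal C$ that agree with $w$ on the arc. Equivalently, for all such $v$,
$$\int_{\Sigma_1}a(\nabla w)\cdot\nabla(v-w)\ge0.\tag{15}$$
Write $E_w(t)=\int_{\Sigma_t}|\nabla w|^p$.

**Lemma 3.3.** *Let $\alpha>\pi$. If the two labels differ, assume also that $\alpha>\omega_0$. Then every model solution satisfies*
$$E_w(t)\le Ct^{\mu(\alpha)}E_w(1),\qquad0<t\le1,$$
*where $C$ depends only on $p$, $\omega_0$ and $\alpha$.*

**Proof.** Normalize $E_w(1)=1$.

*Both labels are (N).* Let $e$ be the unit vector along the bisector, and let $0\le\eta\le1$ be a cut-off for the unit disc, equal to $1$ for $r\le1/2$. For small $t$, the diffeomorphism $\Psi(x)=x+t\eta(x)e$ maps $\Sigma_1$ into $\Sigma_1\setminus\Sigma_{ct}$, because $-e$ has positive distance from the infinite sector. Comparing $w$ with $w\circ\Psi$ gives $1\le(1+Ct)(1-E_w(ct))$. Hence
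$$E_w(t)\le Ct,\tag{16}$$
which is stronger than the assertion.

*At least one label is (D) or (S).* Let $t_0$ be the distance from the vertex to the set of zeros of $w$ on the closed (D) and (S) sides. Put $t_0=1$ if there are no such zeros. We first show that
$$\sup_{\Sigma_t}|w|\le Ct^\lambda\qquad\text{for }t_0<t\le\tfrac12.\tag{17}$$
For this we may assume that $w$ has a zero, so that $|w|\le C$ by (5).

If the labels agree, represent the sector as $|\vartheta|<\omega_0/2$. Otherwise represent it as $0<\vartheta<\omega_0$, where the side $\vartheta=0$ carries the label that comes later in the list (D), (S), (N). In both cases $\Phi_\alpha\simeq r^\lambda$ on the closed sector. Let $\Phi$ be a fixed multiple of $\Phi_\alpha$ with $|w|\le\Phi$ on the arc.

The function $\delta=(-\Phi-w)_+$ vanishes on the arc and on the (D) and (S) sides. An (N) side can only be $\vartheta=0$. Thus $\int a(-\nabla\Phi)\cdot\nabla\delta=0$. By (15) with $v=w+\delta$ and monotonicity, $\delta=0$. So $w\ge-\Phi$.

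If there is a (D) side, the same argument with $\delta=(w-\Phi)_+$ and $v=w-\delta$ gives $w\le\Phi$, and (17) follows.

If there is no (D) side, put $m=2\sup_{\Sigma_{2t}}\Phi\simeq t^\lambda$ and $z=w+m$. Then $z\ge m/2$ on $\Sigma_{2t}$. Use (15) with $v=w+\eta^pz^{1-p}$, where $\eta$ is a cut-off between the radii $t$ and $2t$. This gives
$$\int_{\Sigma_t}|\nabla\log z|^p\le Ct^{2-p}.$$
By (5), the oscillation of $\log z$ on $\Sigma_t$ is at most $C$. Since $z=m$ at some point of $\overline\Sigma_t$, (17) holds in this case too.

Next use (15) with $v=(1-\eta^p)w$ and a cut-off between the radii $t/2$ and $t$. With (17), this gives $E_w(t/2)\le Ct^{2-p+p\lambda}$. The assertion follows for $t\ge t_0/2$, since it is trivial for $t\ge1/4$.

Finally, suppose that $t_0>0$. Then there is no (D) side, and $w>0$ on the (S) sides of $\overline\Sigma_{t_0/2}$. By convexity, $w$ is a model solution on $\Sigma_{t_0/2}$ with both labels (N). For $t<t_0/2$, the rescaled estimate (16) gives
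$$E_w(t)\le C(t/t_0)\,t_0^{\mu(\alpha)}\le Ct^{\mu(\alpha)}.\qquad\square$$

From now on, $\omega\in[\pi,2\pi)$ denotes **the maximum of $\pi$ and the interior angles of $\Omega$ at the junctions**.

**Theorem 3.4.** *For all admissible data, (7) holds whenever $0<\nu\le\beta<1$ and $\nu<\mu(\omega)$.*

**Proof.** Choose $\alpha>\omega$ and $\nu_1$ with $\nu<\nu_1<\mu(\alpha)$. Near a point $P\in\mathcal P$ the domain is a sector $\Sigma_t$, given by $0<\vartheta<\omega_0$. We claim that
$$E_u(t)\le Ct^{\nu_1}.\tag{18}$$

Label a side (D) if it lies in $\Gamma_u$, (S) if it lies in $\Gamma_c$ and $u(P)=\chi(P)$, and (N) otherwise. Different labels occur only at junctions, so Lemma 3.3 applies.

On side $i=1,2$, let $\psi_i(r)$ be $0$, $\chi$ or the constant $u(P)$, according as its label is (D), (S) or (N). Then $\psi_1(0)=\psi_2(0)=u(P)$, so $|\psi_1-\psi_2|^p\le Cr^{p-1}$. Therefore
$$\psi=(1-\vartheta/\omega_0)\psi_1+(\vartheta/\omega_0)\psi_2\quad\text{satisfies}\quad E_\psi(t)\le Ct .$$

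The function $u-\psi$ satisfies the side conditions of the model problem. Let $w$ be the model solution on $\Sigma_t$ that equals $u-\psi$ on the arc. Extend $\delta=u-\psi-w$ by zero, and put $M=E_u(t)+t$. By minimality, $E_w(t)+E_\delta(t)\le CM$.

For small $t$ we have $u>\chi$ on every closed (N) side in $\overline\Gamma_c$. Hence $u-s\delta\in K$ for small $s>0$. From (1) and (5),
$$\int_{\Sigma_t}\sigma\cdot\nabla\delta\le C\big(\|\delta\|_{L^p(\Sigma_t)}+\|\delta\|_{L^p(\Gamma)}\big)\le Ct^{1/p'}M^{1/p}.$$
By (15), $\int a(\nabla w)\cdot\nabla\delta\ge0$. Since $u-w=\delta+\psi$, subtraction gives, for every $\epsilon>0$,
$$E_{u-w}(t)\le C\big(t^{1/p'}M^{1/p}+t^{1/p}M^{1/p'}\big)\le\epsilon E_u(t)+C_\epsilon t .$$
With Lemma 3.3 we obtain
$$E_u(\tau t)\le C\big(\tau^{\mu(\alpha)}+\epsilon\big)E_u(t)+C_\epsilon t,\qquad0<\tau<1 .$$
Fix $\tau$ and then $\epsilon$ so that the coefficient of $E_u(t)$ is at most $\frac12\tau^{\nu_1}$. Since $\nu_1<1$, the quotient $Y(t)=t^{-\nu_1}E_u(t)$ satisfies $Y(\tau t)\le\frac12Y(t)+C$. Iteration proves (18).

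Now consider $\Omega_R=\{x\in\Omega:R/2<r(x)\le R\}$, and let $\ell=c_1R$ with a small constant $c_1$ depending on the geometry. The set $\Omega_R\cap\{d<\ell\}$ is covered by a bounded number of rectangles $Q_\ell$ as in Lemma 3.1, with $d=y$ on $Q_\ell$ and $Q_{4\ell}\subset\{r<2R\}$. We sum Lemma 3.1 over $t=2^{-k}\ell$. Since $\beta<1$, this and (18) give
$$\int_{Q_\ell}(\ell/y)^\beta|\nabla u|^p\le CR^{\nu_1}.$$
On the rest of $\Omega_R$ we have $W\ge cR^\nu$. Thus
$$\int_{\Omega_R}W^{-1}|\nabla u|^p\le CR^{\nu_1-\nu},$$
and summation over dyadic $R$ yields (7). □

## 4. Application to shape-regular and graded triangulations

We can now determine the threshold order for a given polygon.

**Theorem 4.1.** *Let $p>2$ and $\rho\ge0$, and let $\Omega$ and the partition of $\Gamma$ be as in Section 2.*

*(a) For all admissible data, every shape-regular family and every $0<s<\mu(\omega)/p$,*
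$$\|u-u_h\|_{1,p}\le Ch^s .$$

*(b) There are admissible data, independent of $h$, with $f_0$ bounded, $f_1=0$ and $\chi=0$, such that on every quasi-uniform family and for all small $h$,*
$$\inf_{v_h\in V_h}\|u-v_h\|_{1,p}\ge c\,h^{\mu(\omega)/p}\,|\log h|^{-5}.$$
*If some junction has an angle of at least $\pi$, the logarithm can be omitted.*

**Proof.** (a) Take $\beta=\nu=ps$, so that $W=d^\nu$. Since $h_T\le Cd_T$ and $\nu<p'$, we have $\varepsilon_h\le Ch^\nu$. Now apply Theorems 2.1 and 3.4.

(b) *First case: some junction $P$ has the angle $\omega\ge\pi$.* Near $P$, write $\Omega$ as $0<\vartheta<\omega$. Let $\eta(r)\ge0$ be a smooth cut-off with small support, equal to $1$ near $P$.

- If $P\in\overline\Gamma_u$, let $\vartheta=\omega$ be the side in $\Gamma_u$, and put $u=\eta\Phi_\omega$.
- Otherwise let $\vartheta=\omega$ be the side in $\Gamma_c$, and put $u=-\eta\Phi_\omega$.

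Take $\chi=0$, $f_1=0$ and
$$f_0=-\operatorname{div}a(\nabla u)+\rho|u|^{p-2}u,\tag{19}$$
which is bounded. Let $g$ be any admissible coefficient, vanishing on the side $\vartheta=0$ if that side lies in $\Gamma_c$. Then $u\in K$ and $j(u)=0$. For $v\in K$, Green's formula gives
$$\langle Au-f,v-u\rangle=\int_{\{\vartheta=\omega\}}|\nabla u|^{p-2}(\partial_nu)\,v\ge0 .$$
Indeed, on this side either $v=0$, or both $v\ge0$ and $\partial_nu\ge0$. So $u$ solves (1).

A triangle at $P$ contains a sector $S$ with vertex $P$, radius $ch$ and opening bounded from below. On $S$, homogeneity gives
$$\nabla u(x/2)-\nabla u(x)=(2^{1-\lambda}-1)\nabla u(x),$$
with $\lambda<1$. Since $\nabla v_h$ is constant on $S$, it follows that
$$\|\nabla(u-v_h)\|_{L^p(S)}^p\ge c\|\nabla u\|_{L^p(S)}^p\ge ch^{\mu(\omega)}.$$

*Second case: no junction has an angle of at least $\pi$.* Then $\mu(\omega)=1$, and we obtain the lower bound from the friction coefficient.

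Choose coordinates at a point of $\Gamma_c\setminus\mathcal P$ and a small $\ell$, so that the part of $\Omega$ within distance $8\ell$ is a half-disc standing on $\Gamma_c\setminus\mathcal P$. Let $u^0\ge0$ be smooth and radial, supported within this distance, and equal to $1$ on $I_\ell$. Take $\chi=0$ and $f_1=0$, and define $f_0$ by (19) with $u^0$ in place of $u$. Then $Au^0=f$. For $\delta>0$, put
$$g(x)=\delta\Big(2+\sum_{k\ge1}k^{-2}\cos(2^kx)\Big)\quad\text{on }I_\ell,\qquad g=\delta\quad\text{elsewhere on }\Gamma_c .$$
Inequality (1) with $v=u^0$ gives $\|u-u^0\|_{1,p}^p\le C\delta$, with $C$ independent of $\delta$. Fix $\delta$ so small that $u\ge1/2$ on $I_\ell$.

Fix $\eta\in C_c^\infty(I_{\ell/2})$ with $\int\eta>0$. Choose $m=2^n\simeq h^{-1}|\log h|^3$, and put
$$\phi(x,y)=\eta(x)\cos(mx)(1-my)_+ .$$
As $u>0$ on $I_\ell$, (1) implies
$$\int\sigma\cdot\nabla\phi-\int F\phi=-\int_{I_\ell}g\phi.\tag{20}$$
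The frequencies $2^n\pm2^k$ with $k\ne n$ have modulus at least $m/2$. Hence, for small $h$,
$$\int_{I_\ell}g\phi=\frac\delta{2n^2}\int\eta+O(1/m)\ge c|\log h|^{-2}.$$
Also $|\int F\phi|\le Cm^{-1/2}$.

Let $v_h\in V_h$ and $e=\|u-v_h\|_{1,p}$. We may assume that $e\le h^{1/p}$. The triangles meeting the support of $\phi$ lie in $U=I_\ell\times(0,2h)$. By Lemma 3.1,
$$\int_U\big(|\nabla u|^p+|\nabla v_h|^p\big)\le Ch .$$
The integral of $\nabla\phi$ over any horizontal segment is bounded uniformly in $m$. So $|\int_T\nabla\phi|\le C/m$ for every triangle $T$, and
$$\Big|\int a(\nabla v_h)\cdot\nabla\phi\Big|\le\frac C{mh^2}\int_U|\nabla v_h|^{p-1}\le\frac C{mh}.$$
By (3) and Hölder's inequality,
$$\Big|\int\big(\sigma-a(\nabla v_h)\big)\cdot\nabla\phi\Big|\le Ch^{1-2/p}\,e\,m^{1/p'}=C(mh)^{1/p'}h^{-1/p}e .$$
Inserting these bounds into (20) gives
$$c|\log h|^{-2}\le C|\log h|^{-3}+C|\log h|^3h^{-1/p}e,$$
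which proves (b) for small $h$. □

**Corollary 4.2.** *Let $p>2$, $\rho\ge0$ and $s>0$. The estimate $\|u-u_h\|_{1,p}=O(h^s)$ holds for all polygons and partitions as in Section 2, all admissible data and all shape-regular families if and only if $s\le s_*(p)$. Moreover,*
$$\frac1{2p}<s_*(p)<\frac1p,\qquad\lim_{p\to2}p\,s_*(p)=\frac12,\qquad\lim_{p\to\infty}p\,s_*(p)=1 .$$

**Proof.** The angle $\omega$ is always less than $2\pi$, and it can be arbitrarily close to $2\pi$. By Theorem 4.1, the estimate therefore holds universally exactly when $s\le\mu(2\pi)/p$.

For $\alpha=2\pi$, (14) says that $\kappa$ is the positive root of
$$Z(\kappa)=8\kappa^2+(9p-16)\kappa-1 .$$
Solving this equation gives $\mu(2\pi)/p=s_*(p)$ and the two limits. The upper bound follows from $\mu(2\pi)<\mu(\pi)=1$.

Finally, $\mu(2\pi)>1/2$ is equivalent to $\kappa>(3-p)/(2p)$. This holds because
$$Z\Big(\frac{3-p}{2p}\Big)=-\frac{9(p-1)(p-2)^2}{2p^2}<0.\qquad\square$$

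Both examples in Theorem 4.1 are singular only at the boundary. Our last result shows how much can be gained by choosing the mesh freely.

**Theorem 4.3.** *Let $p>2$ and $\rho\ge0$, and let $\Omega$ and the partition of $\Gamma$ be as in Section 2.*

*(a) For all large $N$ there is a triangulation with at most $N$ triangles, depending only on $\Omega$, $\mathcal P$, $p$ and $N$, such that for all admissible data*
$$\|u-u_h\|_{1,p}\le CN^{-\frac1{2(p-1)}}.$$
*These triangulations form a shape-regular family.*

*(b) There is a load with $f_0$ bounded and $f_1=0$ such that, for all admissible $g$ and $\chi$, all $N\ge2$ and every triangulation with at most $N$ triangles, shape-regular or not,*
$$\inf_{v_h\in V_h}\|u-v_h\|_{1,p}\ge cN^{-\frac1{2(p-1)}}(\log N)^{-4}.$$

**Proof.** (a) Take $\nu=1/2$ and $p'/2<\beta<1$. Theorem 3.4 applies, because $\mu(\omega)>\mu(2\pi)>1/2$.

Fix an initial triangulation and let $0<\varepsilon\le1$. Mark every triangle with $(h_T/d_T)^{p'}W_T>\varepsilon$. Refine the marked triangles by newest vertex bisection, restore conformity, and repeat.

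For a suitable initial labelling, this method has the following properties [5, Section 2, in particular Theorem 2.4]. The triangles are uniformly shape-regular, and those of generation $k$ have diameter $\simeq2^{-k/2}$. The increase in the number of triangles is at most a constant times the total number of marked triangles.

We count all triangles that can ever be marked. Such a triangle with $x_T\in B_i$ satisfies
$$c\,d_i(\varepsilon/W_i)^{1/p'}\le h_T\le Cd_i .$$
Generation $k$ contains at most $C2^kd_i^2$ of them. Summing over the possible generations gives at most $C(W_i/\varepsilon)^{2/p'}$. So the total number is at most
$$C\varepsilon^{-2/p'}\int_\Omega W^{2/p'}d^{-2}\,dx=C\varepsilon^{-2/p'}\int_\Omega(r/d)^{2-2\beta/p'}\,r^{2\nu/p'-2}\,dx .$$
The integral is finite, since $2-2\beta/p'<1$ and $\nu>0$.

The process therefore stops at a triangulation with $\varepsilon_h\le\varepsilon$ and at most $C\varepsilon^{-2/p'}$ triangles. Choose $\varepsilon\simeq N^{-p'/2}$ so that this number is at most $N$, and apply Theorem 2.1.

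(b) For small $c_0$, a compact subset of $\Omega$ contains disjoint open squares of sides $2c_0n^{-2}$, $n\ge1$. In the $n$-th square place $4^n$ disjoint open discs with radius $t_n=c_02^{-n}n^{-2}$ and centres $x_{n,i}$. Let $\phi$ be smooth and compactly supported in the unit disc, with $\phi(0)=1$. Put
$$u(x)=\sum_{n,i}t_n^{p'}\phi\Big(\frac{x-x_{n,i}}{t_n}\Big).$$
Since $(p'-1)(p-1)=1$, both $u$ and $a(\nabla u)$ are Lipschitz continuous. So (19) defines a bounded $f_0$. We have $u\in K$, $Au=f$ and $j(u)=0$, and hence $u$ solves (1).

Let $n$ be minimal with $4^n\ge6N$. The triangulation has at most $3N$ nodes, so at least half of the discs of radius $t_n$ contain no node. Let $B$ be such a disc, and let $T$ be a closed triangle containing its centre $x_B$.

All extreme points of $T\cap\overline B$ lie on $\partial B$. Since $v_h$ is affine on $T$, there is a point $y\in\partial B$ with $v_h(y)\ge v_h(x_B)$. As $u(y)=0$ and $u(x_B)=t_n^{p'}$, we get $\operatorname{osc}_B(u-v_h)\ge t_n^{p'}$. By (5),
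$$\|\nabla(u-v_h)\|_{L^p(B)}^p\ge ct_n^{p'+2}.$$
Summing over these discs gives
$$\|u-v_h\|_{1,p}^p\ge c\,2^{-np'}n^{-2p'-4}.$$
Since $2^n\simeq N^{1/2}$ and $2p'+4<4p$, the assertion follows. □

All our lower bounds hold for the best approximation from $V_h$. Over the class of admissible data, the threshold orders therefore cannot be raised by integrating the friction term exactly or by discretizing the obstacle differently. We have not decided whether Theorem 4.1(a) remains true at the endpoint $s=\mu(\omega)/p$.

## References

[1] T. Apel, S. Nicaise: Regularity of the solution of the scalar Signorini problem in polygonal domains, Results Math. 75 (2020); arXiv:1910.00228.

[2] G. Aronsson: Construction of singular solutions to the $p$-harmonic equation and its limit equation for $p=\infty$, Manuscr. Math. 56 (1986) 135–158.

[3] P. Ballard, F. Iurlano: Homogenization of friction in a 2D linearly elastic contact problem, arXiv:2110.12762 (2021).

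[4] J. W. Barrett, W. B. Liu: Finite element approximation of the $p$-Laplacian, Math. Comput. 61 (1993) 523–537.

[5] P. Binev, W. Dahmen, R. DeVore: Adaptive finite element methods with convergence rates, Numer. Math. 97 (2004) 219–268.

[6] S.-S. Chow: Finite element error estimates for non-linear elliptic equations of monotone type, Numer. Math. 54 (1989) 373–393.

[7] A. Cianchi, V. G. Maz'ya: Second-order two-sided estimates in nonlinear elliptic problems, Arch. Ration. Mech. Anal. 229 (2018) 569–599; preprint version arXiv:1703.07446.

[8] G. Drouet, P. Hild: Optimal convergence for discrete variational inequalities modelling Signorini contact in 2D and 3D without additional assumptions on the unknown contact set, SIAM J. Numer. Anal. 53 (2015) 1488–1507.

[9] C. Ebmeyer: Mixed boundary value problems for nonlinear elliptic systems with $p$-structure in polyhedral domains, Math. Nachr. 236 (2002) 91–108.

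[10] R. S. Falk: Error estimates for the approximation of a class of variational inequalities, Math. Comput. 28 (1974) 963–971.

[11] H. Gimperlein, E. P. Stephan: Coupling of finite and boundary elements for singularly nonlinear transmission and contact problems, Comput. Methods Appl. Math. 23 (2023), doi:10.1515/cmam-2022-0120.

[12] R. Glowinski, A. Marrocco: Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires, Rev. Franc. Automat. Inform. Rech. Operat. 9 (1975) 41–76.

[13] B. N. Khoromskij, J. M. Melenk: Boundary concentrated finite element methods, SIAM J. Numer. Anal. 41 (2003) 1–36.

[14] D. Knees, A. Schröder: Global spatial regularity for elasticity models with cracks, contact and other nonsmooth constraints, Math. Methods Appl. Sci. 35 (2012) 1859–1884.

[15] P. Lindqvist: Notes on the Stationary $p$-Laplace Equation, Springer, Cham (2019).

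[16] N. Ovcharova: Céa-Falk's error estimate for strongly monotone variational inequalities of the second kind, J. Convex Analysis 19 (2012) 1141–1151.

[17] G. Savaré: Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal. 152 (1998) 176–201.

[18] J. Simon: Régularité de la solution d'un problème aux limites non linéaires, Ann. Fac. Sci. Toulouse Math. 3 (1981) 247–274.

[19] P. Tolksdorf: On the Dirichlet problem for quasilinear equations in domains with conical boundary points, Commun. Partial Differ. Equations 8 (1983) 773–817.
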